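# THE EXPECTED LOSS OF SEQUENTIAL K-MEANS FROM AN OPTIMAL START CAN BE EXPONENTIAL IN k

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper determines, up to the constant in the exponent, how much the sequential $k$-means process of MacQueen [6] can spoil a good partition. The process draws independent points from a population $p$ on $E_N$ and averages each one into the nearest of $k$ current means $x=(x_1,\dots,x_k)$. MacQueen proved that the cost

$$W(x)=\int\min_i|z-x_i|^2\,dp(z)$$

decreases in conditional expectation, apart from summable errors, and so tends to a limit $W_\infty$. One might hope to strengthen this to a guarantee that a good start leads to a good limit.

We show that the best such guarantee is exponential in $k$. In one fixed, very large dimension there are populations satisfying MacQueen's hypotheses for which the process, *started at an optimal set of means*, has $EW_\infty$ at least $e^{\gamma k}$ times the optimum. The same holds for a start by $k$-means++, and for the mini-batch process with any batch size. A refinement of MacQueen's basic inequality gives a matching upper bound $e^{O(k)}$. The exponential loss occurs on an event of small probability. A loss exceeding any prescribed power of $k$ can be made nearly certain, from an optimal start, for finite populations in a dimension depending only on the power.

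The results are stated in section 2.1. The populations are built in section 2.2 and analyzed in section 2.3. Section 3 draws some consequences for seeding methods.

That the limit need not be optimal was observed in [6, section 2.3], with four points at the corners of a rectangle. The process was taken up by Bottou and Bengio [3] and, with batches, by Sculley [9]. Tang and Monteleoni [10] and Dasgupta, Mahajan, and So [4] prove convergence to stationary points for versions with modified step sizes. Schwartzman [8] shows that the $O(\log k)$ guarantee of $k$-means++ [2] survives mini-batch updates if the batches are large and an early stopping rule is used. Our processes have no stopping rule.

On the negative side, Ackerman and Dasgupta [1] show that sequential $k$-means can miss well-separated clusters when an adversary orders the data. Grunau, Özüdoğru, Rozhoň, and Tětek [5] give polylogarithmic and polynomial lower bounds for altered seeding rules. Here the data are independent, the start may be perfect, and the loss is caused by the updates themselves. The plan of chaining geometrically growing copies of one small configuration is borrowed from Vattani [11], who used it to bound the running time of Lloyd's method from below.

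## 2. K-means; worst-case behavior

2.1. *Preliminaries.* Let $W_*$ be the minimum of $W$ over $k$-points $x$. The process begins at a $k$-point $x^1$, whose components are called *seeds*, each with weight $w_0$. At every step $b$ independent points are drawn from $p$, and each is allotted to its nearest mean, ties going to the lowest index. A mean $x_i$ of weight $w_i$ which receives $b_i>0$ points with sum $Z_i$ is updated by

$$x_i\leftarrow\frac{w_ix_i+Z_i}{w_i+b_i},\qquad w_i\leftarrow w_i+b_i. \tag{2.1}$$

This defines $x^2,x^3,\dots$. MacQueen's rule is $b=w_0=1$, and the rules of [3] and [9] have $w_0=0$. In $k$-means++ the first seed is drawn from $p$. Each later seed is drawn from $p$ weighted by squared distance to the seeds already chosen.

**THEOREM 1.** *There are an integer $N$ and a number $\gamma>0$ with the following property. For every sufficiently large $k$, every $b\ge1$, and $w_0\in\{0,1\}$, there is a distribution $p$ on a closed ball of $E_N$, with a positive density there, such that*

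$$P[W_\infty\ge e^{2\gamma k}W_*]\ge e^{-\gamma k},\qquad\text{and hence}\qquad EW_\infty\ge e^{\gamma k}W_*. \tag{2.2}$$

*This holds when $x^1$ is any optimal $k$-point, and also when $x^1$ is chosen by $k$-means++.*

Such a $p$ satisfies assumptions (i) and (ii) of [6]. The next theorem shows that the order of the exponent is correct. Put $G(w)=\prod_{v>w}(1+v^{-2})$, so that $G(0)=2G(1)=(\sinh\pi)/\pi<3.68$.

**THEOREM 2.** *For every $p$ with finite second moment, every $b\ge1$, and every integer $w_0\ge0$, the sequence $W(x^n)$ converges a.s., and $E[W_\infty\mid x^1]\le G(w_0)^kW(x^1)$.*

**THEOREM 3.** *Let $b=1$ and $w_0\in\{0,1\}$. For every $C>0$ there is an $N$ such that, for all sufficiently large $k$, some finitely supported $p$ on $E_N$ has $W_*>0$ and $P[W_\infty\ge k^CW_*]\ge1-1/k$ from every optimal start.*

2.2. *The population.* We first build a finite population. Each atom $a$ has an unnormalized mass $\nu(a)$, called its *rate*. Costs will be computed with these rates, which does not affect ratios. The mean seeded at $a$ is written $X_a$.

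Informally, a heavy atom whose mean has been carried away takes the mean of a lighter neighbor, so that a vacancy travels along a *wire* of atoms. A *booster* uses two vacancies to produce two others which can take slightly longer steps. Both operations lose mass. A *selector* recovers it by offering a light vacant atom very many heavy neighbors, one of which has by chance received almost no sample points and has an easily moved mean. A selector shortens the steps only by a fixed factor, however much mass it recovers.

Write $E_N=E_2\times E_2\times E_K$, with $K$ specified below, and let $e_1,\dots,e_K$ be an orthonormal basis of the last factor.

*Boosters.* A booster of scale $r$ at position $\xi$ consists of the four atoms $(rY;\xi,0;0)$, where $Y$ runs through

$$L=(0,0),\quad H=(100,0),\quad A=(-101,0),\quad B=(25,100). \tag{2.3}$$

We call the atoms by the same letters. Note that $|B-H|=125$, $103<|B|<104$, and $|A-B|>160$.

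*Wires.* The next booster has position $\xi+3hr$, where $h$ is a large absolute constant. Its scale $r'$ is either $1.01r$ or $r/5$. Two polygonal paths join the boosters:

- The *$L$-wire* runs from $B$ to the next $L$, with corners $(rB;\xi+hr,hr;0)$ and $(r'L;\xi+2hr,hr;0)$.
- The *$H$-wire* runs from $A$ to the next $H$, with corners $(rA;\xi+hr,-hr;0)$ and $(r'H;\xi+2hr,-hr;0)$.

Atoms are placed along each wire, including its corners, with strictly decreasing steps. The steps lie in $(102.5r,103r)$ on the $L$-wire and in $(127r,130r)$ on the $H$-wire. For large $h$ this is possible: use successively lower subintervals for successive segments, divide each segment equally, and perturb. The successor of $a$ is written $a^+$.

*Selectors.* When $r'=r/5$, both wires are modified. At the center of the middle segment, whose unit direction we call $v$, put a *feeder* $f$ and a *collector* $c=f+114rv$, with no wire atom between them. The steps up to $f$ are as above. Those after $c$ decrease strictly within $(28r,29r)$. Add $K$ pairs of atoms, called *candidates*:

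$$g_i=c-18rv+24re_i,\qquad s_i=g_i+\eta(g_i-c),\qquad 0<\eta\le10^{-3}.$$

In units of $r$,

$$|g_i-c|=30,\qquad 98.9<|g_i-f|<99,\qquad |g_i-g_{i'}|>33.9\quad(i\ne i'). \tag{2.4}$$

Since $(g_i-c)\cdot(f-g_i)=1152r^2$, the distance to $f$ strictly decreases along the segment from $g_i$ to $s_i$.

*Stages.* Fix $J$ with $\Lambda=1.01^J/5\ge1000$. Stage $j$ begins with two selectors of scale $\Lambda^j$, continues through boosters of scales $1.01^i\Lambda^j/5$ for $0\le i\le J$, and ends just before the next two feeders. All stages are similar figures. We keep stages $0,\dots,\ell-1$. The last two wires then end in *terminal* atoms.

*Rates.* Let $M$ be large. In each booster we require

$$\nu(L)=M^{-2}\nu(H),\qquad \nu(B)=M^{-6}\nu(H),\qquad \nu(A)=M^{-8}\nu(H)/75. \tag{2.5}$$

On every wire step we require $\nu(a^+)\le M^{-8}\nu(a)$. The exception is the second step of an $H$-wire leaving a booster, where $\nu(A^{++})=M^{-2}\nu(A^+)$. The gap from $f$ to $c$ is not counted as a step.

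In stage $j$ the feeders have rate $4^{-j}$. All other wire and booster atoms, which we call *regular*, have rate at least $4^{-j}M^{30}$. Each candidate has total rate $4^{-j}m$, which is at least $M^8$ times the rate of its collector. Working backward from the end of a stage, we meet these requirements with rates equal to $4^{-j}$ times numbers independent of $j$. Finally, put

$$\varphi=e^{-5m},\qquad K=\lceil e^{9m}\rceil, \tag{2.6}$$

and give $s_i$ the fraction $\varphi$ of its candidate's rate. As one exception, the two feeders of stage 0 get a small rate $\nu_0$.

A *site* is a candidate, or a single atom belonging to no candidate. All sites except the two feeders of stage 0 are *ordinary*. Let $D$ be the number of sites in a stage. For $k\ge D\ell$, add remote isolated atoms of rate 1 until there are exactly $k$ ordinary sites. One of these, the *ballast*, may have any rate $\Omega\ge1$.

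Let $d(a)$ be the distance from the site $a$ to the other sites, and put $\theta(a)=\nu(a)d(a)^2$. Ordinary sites of stage $j$ have $\theta(a)\ge(\Lambda^2/4)^j$. If the added atoms are remote enough, the ordinary sites therefore satisfy

$$\theta(a)\ge1,\qquad \sum_a1/\theta(a)\le3D. \tag{2.7}$$

The parameters are chosen in the order $h,J,M,\nu_0$, then $\ell,k$, then $\eta$. In particular, $N$ and $D$ do not depend on $k$.

2.3. *Proofs.* We dispose first of theorem 2. The argument combines the computation behind [6, (2.8)] with the familiar normalization of Robbins and Siegmund [7].

Condition on the past and on the numbers $b_1,\dots,b_k$. If $b_i>0$ and the $i$-th cell has conditional mean $u_i$ and variance $\sigma_i^2$, the updated mean $x_i'$ satisfies

$$E|x_i'-u_i|^2\le|x_i-u_i|^2+b_i\sigma_i^2/(w_i+b_i)^2.$$

Evaluating the new means on the old cells, we find that the conditional expectation of $W(x')$ is at most

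$$W(x)\prod_{i:\,b_i>0}\Big(1+\frac{b_i}{(w_i+b_i)^2}\Big)\le W(x)\prod_i\frac{G(w_i)}{G(w_i+b_i)}.$$

Thus $W(x^n)\prod_iG(w_i^n)$ is a nonnegative supermartingale, given $x^1$. The product decreases and is at least 1. Martingale convergence and Fatou's lemma prove theorem 2.

We now consider the population of section 2.2. Call a start *admissible* if it has one seed for each ordinary site, placed as follows. A single atom has its seed on it. A candidate of stage 0 has its seed within $1/10$ of $g_i$. A later candidate has its seed either at its centroid or at a point drawn independently from its own two-point distribution.

**LEMMA 1.** *There is a $\nu_0>0$, independent of $\ell,k,\Omega$, with the following properties. For small $\eta$ we have $0<W_*<10^{-6}$, and every optimal $k$-point is admissible. As $\eta\to0$, the law of the atoms chosen by $k$-means++ converges, uniformly in $\Omega$, to a law which gives an admissible start with probability at least $1/2$.*

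PROOF. There are more than $k$ atoms, so $W_*>0$. Seeding the ordinary sites costs at most $2\cdot99^2\nu_0$ plus a term vanishing with $\eta$. This gives the upper bound on $W_*$.

By (2.7), an optimal $k$-point has a component within $d(a)/1000$ of each ordinary site $a$. This accounts for all $k$ components. Each cell therefore consists of one ordinary site, except that each initial feeder joins one of its candidates. The components are the centroids of their cells, so the start is admissible.

As $\eta\to0$, the weight which $k$-means++ gives to sites already seeded tends to zero. The weights of the other atoms change by factors tending to 1. In the limit, it chooses $k$ distinct sites by the squared-distance rule and represents each chosen candidate by $s_i$ independently with probability $\varphi$.

Let $f$ be an initial feeder and $c$ its collector. While $c$ is unchosen, its distance from the seeds is at least 28, so that of $f$ is at most six times as large. Hence $f$ precedes $c$ with probability at most $36\nu_0/\nu(c)$. Once $c$ is chosen, $f$ has weight at most $114^2\nu_0$, whereas an unchosen ordinary site $a$ has weight at least $\theta(a)$. So $f$ is chosen after $c$ but before $a$ with probability at most $114^2\nu_0/\theta(a)$. Sum using (2.7), and take $\nu_0$ small. ∎

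Until lemma 5 has been proved, take $b=1$, $w_0\in\{0,1\}$, and an admissible start. We allow any rule for ties which does not anticipate the future, including a randomized one.

Let points arrive at the atoms by independent Poisson processes $n_a(t)$ with rates $\nu(a)$. In order of arrival they form an independent sample. We say that $a$ *feeds* a mean when one of its points is allotted to that mean.

When a feeder first feeds the mean of one of its candidates, we call that candidate *selected*. We generate its subsequent arrivals from an independent auxiliary process with the same rates. By the strong Markov property this does not change the law of the sample.

Call stage $j$ *good* if the following conditions hold.

(a) The first arrival at the feeder on the $L$-wire falls in $(4^j,1.5\cdot4^j)$. The first arrival at the feeder on the $H$-wire falls in $(2\cdot4^j,3\cdot4^j)$.

(b) Every regular atom satisfies $|n_a(t)-\nu(a)t|\le M^{-10}\nu(a)t$ for all $t\ge4^j$.

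(c) In each selector, consider the original arrival processes up to time $3\cdot4^j$. If $j\ge1$, no candidate has two points at $s_i$, counting its seed, and some candidate has an arrival at $s_i$ before $4^j$ and none at $g_i$. If $j=0$, no candidate has any arrival.

(d) Each auxiliary process has at least half its expected number of arrivals in $(0,t]$, for all $t\ge M^{-7}4^j$.

These events are independent for different stages. For $j\ge1$, condition (a) has probability $(e^{-1}-e^{-1.5})(e^{-2}-e^{-3})>0.012$.

The number of regular atoms in a stage does not depend on $M$. Chernoff's bound, together with Doob's inequality for the reverse martingale $n_a(t)/t$, shows that (b) and (d) have probability tending to 1 as $M\to\infty$. For $j\ge1$, condition (c) fails in a given selector with probability at most

$$12Km^2\varphi^2+\exp(-K\varphi e^{-3m}),$$

which tends to zero by (2.6). Thus, for large $M$,

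$$P[\text{all stages are good}]\ge q\,100^{-\ell}, \tag{2.8}$$

where $q>0$ accounts for stage 0 and does not depend on $\ell,k,\eta,\Omega$.

Assume now that all stages are good. The rest of the analysis is deterministic. Distances are measured in the local scale. The symbols $O$ and $o$ refer to $M\to\infty$, with constants depending only on $h$ and $J$.

**LEMMA 2.** *Let $a$ be a regular atom of stage $j$, let $t\ge4^j$, and let $\lambda\in\{M^{-8},M^{-2}\}$. Suppose that after time $t$ the atom $a$ feeds only the mean $X$. Suppose also that $X$ is otherwise fed by at most two regular atoms of that stage, of rates at most $\lambda\nu(a)$. Then $|X-a|=O(1/M)$ from time $t(1+M\lambda)$ on. The same holds for a candidate selected at time $t$, with distance measured to its segment $[g_i,s_i]$.*

PROOF. At a time $t'\ge t(1+M\lambda)$, condition (b) or (d) shows that $X$ contains at least $M\lambda\nu(a)t'/4$ points of $a$. It contains $O(\lambda\nu(a)t')$ other points, including its seed. ∎

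The statements about allotment which follow are proved together, by induction on the arrivals. In each case we check that the nearest mean is as stated, provided all earlier points were allotted as stated. Lemma 2 may be used in this induction, since its conclusion at a given time uses its hypotheses only up to that time.

*Behavior of a wire.* Let $a$ be an interior atom of a wire, neither a feeder nor terminal, and let $d=|a-a^+|$. We claim that $a$ feeds only $X_a$ and $X_{a^+}$.

The directions of the three segments have nonnegative inner products, so distance from $a$ increases along its wire in both directions. Every mean in our description projects, in the second factor $E_2$, onto the projection of some wire. These projections meet only at boosters, where the four end segments are orthogonal or opposite and are orthogonal to the booster's plane. So, for large $h$, a mean associated with a booster or another wire is either more than 200 from $a$ or at least as far as the nearer end of $a$'s wire. The means of candidates are at least as far from $a$ as the segment $[f,c]$, and they are more than 29 from $c$ itself.

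Hence every mean other than $X_a$ and $X_{a^+}$ is at distance at least $d$ from $a$. Equality requires it to sit at $a^+$, which can happen only after $X_{a^+}$ has moved toward $a$. Unless $a^+$ is an atom $H$, the mean $X_{a^+}$ is fed only by $a$ and $a^+$. It therefore lies on $[a,a^+]$, and the claim follows. The predecessor of $H$ is treated in lemma 4. The same distances show that a terminal atom feeds only its own mean.

Call $a$ *committed* once it feeds only $X_{a^+}$. We use three facts.

- The atom $a$ cannot feed $X_{a^+}$ until $X_a$ has been displaced by at least $d$.
- If $a^+\ne H$ and $a$ is not a collector, then $a$ is committed as soon as it first feeds $X_{a^+}$. From then on $X_{a^+}$ is at distance less than $d$, while $X_a$ can only recede.
- The atom $a$ is committed once $X_a$ stays within $O(1/M)$ of its predecessor, because the steps strictly decrease.

By lemma 2, commitment therefore advances one step while time is multiplied by at most $1+M^{-7}$. For the exceptional step the factor is at most $1+M^{-1}$.

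**LEMMA 3.** *Consider a selector of stage $j$. If $j\ge1$, suppose that from time $4^j$ on, $X_f$ is within $O(1/M)$ of the predecessor of $f$. Then a candidate is selected at the time $\tau$ of the first arrival at $f$. Thereafter $f$ feeds only that candidate's mean, that candidate feeds only $X_c$, and the other candidates keep their means. The collector is committed by time $\tau(1+M^{-7})$.*

PROOF. Before $\tau$ each candidate feeds its own mean, which stays within $1/10$ of $g_i$. These means are less than 100 from $f$, and all others are more than 101 away. So a candidate is selected.

Its mean has weight at most 2. For $j=0$ this is immediate from (c). For $j\ge1$, write the candidate means as $g_i+\beta_i(s_i-g_i)$. The nearest to $f$ has the largest $\beta_i$. By (c), some $\beta_i$ is at least $1/2$, whereas a mean of weight at least 3 has $\beta_i\le(1+\varphi)/3$.

The selected mean thus moves at least one third of the way to $f$. By (2.4) it is then within 67 of $f$, and more than 32 from $g_i$, $s_i$, and $c$. These bounds persist as $f$ continues to feed it. The other candidate means are more than 33 from $g_i$ and $s_i$. Consequently these two atoms feed $X_c$, which stays on $[c,s_i]$ and is more than 98 from $f$. By lemma 2, $|X_c-c|>29$ from time $\tau(1+M^{-7})$ on. This exceeds the step following $c$. ∎

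For a booster, write $P$ and $Q$ for the predecessors of $L$ and $H$. In the booster's scale,

$$|P-L|>101.4,\quad |Q-H|>125.7,\quad |A-A^+|<130,\quad |B-B^+|<103. \tag{2.9}$$

These four steps are orthogonal to the plane of (2.3).

**LEMMA 4.** *In a booster of stage $j$, let $\sigma\ge4^j$ be the first time that the predecessor of $Q$ feeds $X_Q$. Suppose that $P$ first feeds $X_L$ after $4^j$, and that $|X_L-P|=O(1/M)$ from time $\sigma$ on. Then $A$ and $B$ feed their own means until $\sigma$. From time $\sigma(1+M^{-3})$ on, $H$ feeds only $X_A$, $L$ feeds only $X_B$, and $Q$, $A$, and $B$ are committed.*

PROOF. Write $t=\sigma(1+uM^{-6})$. Let $t_0$ and $t_1$ correspond to $u=3/M$ and $u=1/10$.

*Up to time $\sigma$.* The atoms $Q,H,A,B$ feed their own means. The atom $L$ feeds $X_L$ or $X_H$, since $X_H$ is within 100 of it and the remaining means are at least 101 away. By (b) and (2.5), its points form a fraction $O(M^{-2})$ of $X_H$.

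*From $\sigma$ to $t_0$.* By (2.9), $L$ feeds $X_H$ or $X_A$, and $H$ feeds $X_H$ or $X_B$. By (2.5), they displace $X_A$ and $X_B$ by $O(1/M)$ only. The mean $X_H$ stays within $o(1)$ of $[Q,H]$, so it is nearer to $Q$ than any mean except possibly $X_Q$. Two applications of lemma 2 show that $Q$ is committed by $\sigma(1+M^{-7})$, and that $|X_H-Q|=O(1/M)$ from $t_0$ on.

After $t_0$, both $L$ and $H$ feed only $X_A$ or $X_B$. Indeed, $X_A\in[A,H]$ is within 101 of $L$, and $X_B$ lies in the triangle $BHL$, within 125 of $H$. By (2.9), all other means are farther than these respective bounds.

*From $t_0$ to $t_1$.* In this period the new points of $A$ are a fraction $o(1)$ of the weight of $X_A$. Those of $B$ and $L$ are a fraction $o(1)$ of the weight of $X_B$. The points of $H$ number $(u+o(1))\nu(B)\sigma$, and those of $L$ number $(75u+o(1))\nu(A)\sigma$. Hence, however the points of $L$ and $H$ are divided,

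$$X_B=H+\rho\,(-0.6,\,0.8)+o(1),\qquad \rho\ge125/(1+u)-o(1). \tag{2.10}$$

In particular, $X_B$ stays within 12 of $B$, and $B$ continues to feed it. The atom $A$ feeds $X_A$ or $X_{A^+}$, because $X_B$, $X_L$, and $X_H$ are more than 140 away.

As long as $L$ feeds $X_A$ and $H$ feeds $X_B$, equality holds in (2.10) up to $o(1)$, and $X_A$ has first coordinate $-101/(1+75u)+o(1)$. The atom $L$ then prefers $X_A$, since for $u\le1/10$,

$$101/(1+75u)\le101-125u,\qquad |X_B|\ge103-125u-o(1).$$

The preference of $H$ is governed by

$$100+\frac{101}{1+75u}-\frac{125}{1+u}=\frac{7500u^2-1674u+76}{(1+u)(1+75u)}. \tag{2.11}$$

The numerator exceeds 11 on $[0,0.05]$, so this allotment persists until $u=0.05$. It follows that $113<\rho<119.1$ for $0.05\le u\le0.1$.

Throughout the latter interval, the first coordinate of $X_A$ is at least $-101/(1+75u)-o(1)$. This is clear while $L$ feeds only $X_A$, since points of $H$ move it to the right. If $L$ ever feeds $X_B$, then at the first such time $|X_A|\ge|X_B|>90$. The first coordinate of $X_A$, being at least $-22$, must then exceed 90. The few further points of $A$ before $t_1$ cannot make it negative.

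The numerator in (2.11) is less than $-13$ on $[0.09,0.1]$. Thus all points of $H$ in that interval go to $X_A$. They number about $M^{-6}\nu(H)\sigma/100$, whereas $X_A$ contains only $O(M^{-8}\nu(H)\sigma)$ points of $A$ and $L$. At time $t_1$, therefore,

$$|X_A-H|=O(M^{-2}),\qquad |X_B|^2=10^4-\rho(120-\rho)+o(1)<99.5^2. \tag{2.12}$$

*After $t_1$.* The atom $H$ keeps $X_A$, since the first coordinate of $X_B$ stays below 33. The atom $L$ feeds $X_B$ so long as $|X_B|<99.9$. Let $w$ be the weight of $X_B$ at $t_1$, and let $n_B',n_L'$ count the points it has since received from $B$ and $L$. Then

$$|X_B|\le\frac{99.5w+104n_B'}{w+n_B'+n_L'}<99.9,$$

because (b) gives $n_B'=o(w)$ until $t_1(1+M^{-6})$, and $n_B'\le n_L'$ afterward.

Until $t_1(1+M^{-7})$ the mean $X_B$ remains within 13 of $B$, so $A$ feeds $X_{A^+}$. By lemma 2 that mean is then within $O(1/M)$ of $A$, and $A$ keeps it.

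Finally, $B$ feeds only $X_B$ or $X_{B^+}$, since $X_A,X_L,X_H,X_{A^+}$ are more than 124 away. At times $t\ge\sigma(1+M^{-3})$, the mean $X_B$ contains at least $M^{-5}\nu(H)t/3$ points of $L$ and $O(M^{-6}\nu(H)t)$ others. It is then within $O(1/M)$ of $L$ and more than 103 from $B$. So $B$ is committed. ∎

**LEMMA 5.** *For large $M$, if all stages are good, then after time $4^\ell$ all points are allotted according to the following partition. Each terminal atom is grouped with its predecessor, and every other site forms a group by itself. The means converge to the centroids of these groups, and $W_\infty\ge10^4(\Lambda^2/4)^\ell$, a.s. on this event.*

PROOF. Suppose the hypothesis of lemma 3 holds in stage $j$, as it does for $j=0$. By (a) and the behavior of wires, $X_L$ in the first booster is within $O(1/M)$ of $P$ before time $2\cdot4^j$. This precedes the selection on the $H$-wire. Thus lemma 4 applies to the first booster.

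Suppose it applies to one booster, with time $\sigma$, and consider the next booster of the stage. Its mean $X_L$ is within $O(1/M)$ of $P$ by time $\sigma(1+2M^{-3})$. On the $H$-wire, $A^{++}$ cannot feed its successor's mean until its own has moved more than halfway to $A^+$. This requires at least $n_{A^{++}}(\sigma)$ points from $A^+$, all arriving after $\sigma$. By (b), the time $\sigma'$ of the next booster therefore satisfies

$$\sigma(1+M^{-2}/2)\le\sigma'\le\sigma(1+O(1/M)).$$

So lemma 4 applies again.

The numbers of boosters and wire steps in a stage do not depend on $M$. The whole stage is thus traversed by time $3\cdot4^j(1+O(1/M))<4^{j+1}$. By then lemma 2 has carried away the means of the next feeders, which by (a) have had no arrivals. This is the hypothesis of lemma 3 for stage $j+1$.

The final partition is as stated, and the strong law gives convergence to its centroids. A terminal atom has rate at least $4^{-\ell}$ and is at least $100\Lambda^\ell$ from every centroid. ∎

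We turn to the proof of theorem 1. Put $\varepsilon=q\,100^{-\ell}$. By lemma 1 and (2.8), for small $\eta$ the conclusion of lemma 5 has probability at least $\varepsilon/3$ under either kind of start. It remains to introduce a density and batches.

Replace every atom by a uniform distribution of the same mass on a ball of radius $\delta$. Add a uniform background of mass $\delta$ on a fixed ball $R$ containing all atoms in its interior. Normalizing gives $p$. Couple the two samples by perturbing each arrival and adding the background arrivals.

As $\delta\to0$, the cost converges uniformly on $R^k$. So every optimal $k$-point of $p$ is close to one of the finitely many optimal $k$-points of the finite population. The $k$-means++ starts can also be coupled to be close with probability tending to 1, since their normalizing constants stay bounded away from zero.

Let $u_1,\dots,u_k$ be the centroids in lemma 5. Every atom is strictly nearest to its own centroid. Choose $\zeta>0$ so that, when $\delta<\zeta/2$ and the means are within $\zeta$ of these centroids, every perturbed atom goes to its own group and the cost exceeds $(\Lambda^2/4)^\ell$. We make three choices, each discarding an event of probability less than $\varepsilon/20$.

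First, by the strong law, choose $\kappa>0$ and then $t^*>4^\ell$ with the following properties. For all $t\ge t^*$ and all $i$, any collection of points of $R$ which differs in at most $\kappa t$ members from the unperturbed arrivals of group $i$ up to time $t$ has mean within $\zeta/2$ of $u_i$. Also, the seeds and the nonballast arrivals before $4^\ell$ number at most $\kappa t^*/2$. This choice is uniform in $\Omega\ge1$.

Second, take $\Omega$ so large that no batch begun by time $t^*$ contains two nonballast points.

Third, take $\delta$ small. Then these batches contain no background point, and for every $t$ there are at most $\kappa t/2$ background points up to time $t$. Outside an event of small probability, the number of arrivals before $t^*$ is bounded. Only finitely many configurations of unperturbed means can then occur, and for small $\delta$ the perturbation reverses no strict comparison of distances. Up to $t^*$, the allotments are thus those of the finite process with $b=1$, under a nonanticipating rule for ties. Lemma 5 and (2.8) allow every such rule.

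On the remaining event the means at time $t^*$ are within $\zeta$ of the centroids. So long as this continues, only background points are allotted contrary to the final partition. By the first choice, it then continues forever. Since $W_*\le1$ for small $\delta$,

$$P[W_\infty\ge(\Lambda^2/4)^\ell W_*]\ge q\,100^{-\ell}/6. \tag{2.13}$$

Take $\ell=\lfloor k/D\rfloor$ and $\gamma=(\log200)/D$. For large $k$ the right side is at least $200^{-\ell}\ge e^{-\gamma k}$, and $(\Lambda^2/4)^\ell\ge200^{2\ell+2}\ge e^{2\gamma k}$. This proves theorem 1.

For theorem 3, choose $J$ so that also $\Lambda^2/800\ge200^{2C}$. Given $k$, define $\ell$ by $200^\ell\le k<200^{\ell+1}$, and put $I=\lceil\ell^2100^\ell/q\rceil$. For large $k$ we have $ID\ell\le200^\ell$. Take $I$ finite populations of section 2.2, each with $\ell$ stages, with $k$ ordinary sites in all. Place them so far apart that no optimal cell meets two of them and no point is ever allotted to a mean of another population.

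An optimal $k$-point gives each population as many means as it has ordinary sites. Indeed, by (2.7) each missing mean costs at least $1/9$, since the neighborhoods of radius $d(a)/3$ are disjoint. A population with surplus means saves less than $10^{-6}$.

Lemma 1 now makes the start admissible in every population. By (2.8), with probability at least $1-e^{-\ell^2}\ge1-1/k$, one of them has all its stages good. Since $W_*\le I\le200^\ell$, lemma 5 gives $W_\infty/W_*\ge(\Lambda^2/800)^\ell\ge k^C$. This proves theorem 3.

2.4. *Remarks.* The loss in theorem 1 is permanent: it concerns the limit in MacQueen's convergence theorem, and further sampling does not repair it. By contrast, the two-step method of Forgy and Jennrich [6, section 3.6], now usually called Lloyd's method, never raises the cost on the data to which it is applied.

No attempt has been made to economize on constants. The dimension is enormous and $\gamma$ is minute. The selectors need many well-separated directions, so the construction says nothing about the line or the plane.

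We have not shown that a loss of order $e^{\gamma k}$ can occur with probability bounded away from zero. Nor do the lower bounds concern the average over MacQueen's own start, which takes the first $k$ sample points as seeds.

## 3. Applications

3.1. *Seeding followed by sequential or mini-batch updates.* Arthur and Vassilvitskii [2] prove that $k$-means++ satisfies $EW(x^1)\le8(\log k+2)W_*$ for every finite data set. This extends to compactly supported densities, at which both sides are continuous under weak approximation within a fixed ball.

Theorems 1 and 2 therefore show that the worst expected approximation ratio of $k$-means++ followed by the updates (2.1), run to the limit, is $e^{\Theta(k)}$ over such densities. This holds for each batch size and for $w_0\in\{0,1\}$. Replacing $k$-means++ by an exact solver leaves the ratio at $e^{\Theta(k)}$.

3.2. *Heavier seeds.* Since $G(w)\le e^{1/w}$ for $w\ge1$, theorem 2 gives $E[W_\infty\mid x^1]\le e^{k/w_0}W(x^1)$. Starting every weight at $k$ thus preserves the expected guarantee of any seeding method up to a factor $e$, for every population with finite second moment.
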